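# Storage and Statistical Inference in High-dimensional Online Decision Making: A Threshold at Cube-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a sparse linear contextual bandit experiment must be kept in order to compare two actions at a covariate profile that is named only afterwards. For horizon $T$, dimension $d\ge T^7$, sparsity $s$, and a summary of $dm$ bits, the minimax error at a unit-norm profile is

$$\frac1{\sqrt T}+\frac sT+\min\Big\{\Big(\frac sT\Big)^{3/4},\ \frac{s}{\sqrt{mT}}\Big\}$$

up to logarithmic factors. The lower bound holds under margin and covariate diversity conditions, for every policy, and even for summaries computed offline from the complete data. The upper bounds are attained together with polylogarithmic regret. The storage needed for $\sqrt T$-consistent inference therefore jumps at $s=T^{1/3}$, from about $d$ bits to about $ds^2$ bits. Above this threshold no debiased vector can replace the data. Near $s=\sqrt T$, the data can hardly be compressed at all.

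*Keywords:* linear contextual bandit, sparsity, debiasing, storage, minimax lower bound

## 1 Introduction

A platform or hospital that runs an adaptive experiment often receives its most important questions after the experiment has ended. A physician asks which treatment suits a particular patient, or an analyst asks about the combined effect of a newly identified group of biomarkers. When the covariates are ultrahigh-dimensional, it is attractive to answer such questions from a compact summary, such as a table of debiased coefficients, and to discard the individual records.

### 1.1 Inference after a High-dimensional Contextual Bandit

Duan, Ma, Jiang and Xia (2024) study a two-armed linear contextual bandit with sparse parameters $\beta_0,\beta_1\in\mathbb R^d$. Under margin and covariate diversity conditions, they combine polylogarithmic regret with $\sqrt T$-consistent inference on each coordinate. Their method stores $O(d^2)$ numbers and reports one debiased vector per arm.

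One of their motivating problems is to quantify the confidence that one action beats another. At a profile $x$, this concerns the contrast

$$\theta(x)=\langle x,\beta_1-\beta_0\rangle .$$

Their theorems treat coordinate vectors $x$. For independent samples, Cai, Cai and Guo (2021) treat arbitrary $x$, but return to the full Gram matrix for each new query. The parameters themselves have only $O(s)$ nonzero entries, so one might expect a small summary to serve every query.

*How far can the $O(d^2)$ storage be reduced while keeping low regret and $\sqrt T$-consistent comparison of the actions at any later profile?*

### 1.2 Main Contributions

*A Lower Bound for Arbitrary Summaries.* Our main result, Theorem 4, bounds the error of every procedure that retains $dm$ bits. The procedure may incur any regret, and may use unlimited time and memory to construct its summary. The difficult queries are simple: normalized sums of coefficients over a set of variables.

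*The Optimal Tradeoff between Storage and Inference.* Theorems 2 and 3 match the lower bound up to logarithmic factors, using a policy with regret $O(s\log d\log^2T)$. For $s=T^a$ and $d$ a sufficiently large power of $T$, the cost of $\sqrt T$-consistency is as follows.

| Sparsity exponent | Necessary and sufficient bits | Attained by |
|---|---|---|
| $0<a<1/3$ | $\widetilde\Theta(d)$ | four vectors, computed offline |
| $1/3<a<1/2$ | $\widetilde\Theta(ds^2)$ | a one-pass, polynomial-time algorithm |

The requirement jumps by a factor of about $T^{2/3}$ as $a$ crosses $1/3$. Enlarging the summary from about $d$ to about $d\sqrt{sT}$ bits gives no polynomial gain in accuracy.

### 1.3 Other Related Works

*Inference in sparse regression.* Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Cai and Guo (2017) established the full-data rate $T^{-1/2}+s\log d/T$ for a coordinate. We borrow their idea of concealing a coefficient shift behind many weak confounders, and their use of plug-in estimates for dense loadings. Xie and Huang (2026) study general loadings with full data.

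*Inference from summary statistics.* The closest statistical work is Li, Cai and Li (2022). They analyze one prescribed summary, consisting of marginal statistics and a reference sample of covariates. The bias term in Theorem 2 has the same form as theirs. Our lower bound concerns all summaries of a given size. To our knowledge, that bound, the rate $(s/T)^{3/4}$ as a limit on compression, and the resulting threshold are new.

*Memory-bounded learning.* Steinhardt and Duchi (2015), Dagan and Shamir (2018), and Garg et al. (2026) prove memory lower bounds for sparse regression and for detecting planted structure. Their difficulty comes from streaming or distributed access. An algorithm that sees all the data can solve those problems and store a short answer. Our bound applies to such an algorithm too.

*Proof techniques.* We use moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999) and an entropy increment argument in the spirit of Tao (2006) and Raghavendra and Tan (2012). The central step is a uniform form of soft covering (Wyner, 1975). We apply it to one small perturbation at a time, as in the random-walk generators of Chattopadhyay et al. (2019).

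## 2 Model and a Low-Regret Policy

### 2.1 Sparse Contextual Bandit with a Storage Budget

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. At round $t$, the learner sees an i.i.d. context $X_t\in\mathbb R^d$, chooses $a_t\in\{0,1\}$, and receives

$$y_t=\langle\beta_{a_t},X_t\rangle+\sigma_{a_t}\xi_t .$$

Here $\sigma_0,\sigma_1\le1$ are unknown and the $\xi_t$ are independent standard normal variables. The regret is $R_T=\mathbb E\sum_t(\max_i\langle\beta_i,X_t\rangle-\langle\beta_{a_t},X_t\rangle)$. Put $\Sigma=\mathbb E XX^\top$, $\Lambda_1=\mathbb E[XX^\top\mathbf 1(\theta(X)\ge0)]$, and $\Lambda_0=\Sigma-\Lambda_1$.

**Assumption 1.** *We have $\|X\|_{\max}\le D$ and $\|\langle u,X\rangle\|_{\psi_2}\le\kappa\|u\|$ for all $u$. For both arms, $\|\beta_i\|_0\le s$ and $\|\beta_i\|\le\kappa$.*

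**Assumption 2 (Margin condition).** *For all $t>0$, $\mathbb P(|\theta(X)|\le t)\le C_0t$.*

**Assumption 3 (Covariate diversity).** *For both arms, $\lambda_{\min}(\Lambda_i)\ge\lambda_0$.*

These are uniform versions of the three assumptions of Duan et al., with their most favorable margin exponent. We fix $D,C_0\ge1$, $0<\lambda_0\le1/6$, and a sufficiently large $\kappa$. Constants $c,C$, and those hidden by $\lesssim$, depend only on these four numbers. Throughout, $T$ is large, $d\ge T$, and $2\le s\le cT/\log d$.

A *$B$-bit procedure* consists of a policy, a map from the complete history to a summary $W\in\{0,1\}^B$, and an estimator $\hat\theta(W,x)$. All three may share random bits for free. Let $\mathcal E(B)$ be the infimum of those $\varepsilon$ for which some such procedure satisfies

$$\mathbb P\big(|\hat\theta(W,x)-\theta(x)|\le\varepsilon\big)\ge0.9$$

for every instance obeying Assumptions 1–3 and every fixed unit vector $x$. Thus $\mathcal E(B)$ is the optimal half-width of an honest fixed-width 90% confidence interval. Validity is required for one query at a time.

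In our algorithms, stored numbers are rounded to multiples of $d^{-5}$ and clipped at $\pm d^5$, so each takes $O(\log d)$ bits. On the events used below, clipping is inactive and rounding changes vector entries by $O(d^{-4})$. These errors are absorbed in the constants and omitted from the notation.

### 2.2 Convergence and Regret

Let $\mathcal H_{s'}$ retain the $s'$ entries of largest magnitude. For a set $I$ of rounds during which the estimates are fixed, define

$$g_i(I)=\frac1{|I|}\sum_{t\in I}\mathbf 1(a_t=i)X_t\big(y_t-\langle X_t,\hat\beta_i\rangle\big).$$

Set $\eta=\kappa^{-2}$, $\varrho=1-\eta\lambda_0/2$, and $\varrho_1=(1+\varrho)/2$. The following is a standard epoch version of a hard-thresholding bandit, with a short exploration phase.

> **Algorithm 1.** Start from $\hat\beta_0=\hat\beta_1=0$. Epoch $e$ has length $n_e=\lceil C_1\varrho_1^{-e}s\log d\rceil$.
>
> 1. In epochs $e\le e_0$, choose arms by a fair coin. Afterwards, play $a_t=\mathbf 1(\langle\hat\beta_1-\hat\beta_0,X_t\rangle\ge0)$.
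> 2. After each epoch $I$ that ends by round $T/2$, update $\hat\beta_i\leftarrow\mathcal H_{s'}(\hat\beta_i+\eta g_i(I))$ for both arms. Make no later updates.

Outside the proof of Theorem 1, $\hat\beta_i$ denotes the final estimate. Conditionally on the first half of the experiment, the remaining observations are i.i.d. Let $\Gamma_i$ be the conditional mean of $\mathbf 1(a_t=i)X_tX_t^\top$ for those observations.

**Theorem 1.** *For sufficiently large constants $s'/s$, $C_1$, and $e_0$, Algorithm 1 uses $O(d\log d)$ bits and has $R_T\lesssim s\log d\log^2T$. With probability at least $1-d^{-2}$, for both arms,*

$$\|\hat\beta_i-\beta_i\|\lesssim\sqrt{\frac{s\log d}T},\qquad \|\hat\beta_i-\beta_i\|_1\lesssim s\sqrt{\frac{\log d}T},\qquad \frac{\lambda_0}2I\preceq\Gamma_i\preceq\kappa^2I. \tag{1}$$

## 3 Debiasing from a Summary

### 3.1 Debiasing with Stored Contexts

Our first summary contains $\hat\beta_i$, the averages $g_i$ over the last quarter of the experiment, and $m$ context–action pairs from the third quarter. Divide these pairs into $J=\lceil\log T/\log(1/\varrho)\rceil$ batches of size $\lfloor m/J\rfloor$. Let $\hat\Gamma_i^{(j)}$ be the empirical version of $\Gamma_i$ in batch $j$.

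Let $\mathcal S_\zeta$ denote coordinatewise soft thresholding at level $\zeta$. Given $x$, put $\zeta=C\sqrt{J\log d/m}$ and compute, for each arm,

$$r_0=x,\qquad r_j=\mathcal S_{\zeta\|r_{j-1}\|}\big((I-\eta\hat\Gamma_i^{(j)})r_{j-1}\big),\qquad \hat q_i=\eta\sum_{j=0}^{J-1}r_j .$$

This is a thresholded Neumann series for $\Gamma_i^{-1}x$. Estimate $\langle x,\beta_i\rangle$ by $\langle x,\hat\beta_i\rangle+\langle\hat q_i,g_i\rangle$, and subtract the two estimates.

**Theorem 2.** *Let $J\le m\le T/5$. This procedure runs in one pass and polynomial time, and stores $O(dm\log d)$ bits at every round. For each unit $x$, with probability at least $0.9$,*

$$|\hat\theta-\theta(x)|\lesssim\frac1{\sqrt T}+\frac{s\log d\sqrt{\log T}}{\sqrt{mT}} .$$

### 3.2 Debiasing with Nearly Linear Storage

When $m$ is small, it is better to debias all moderately sparse directions in advance. Use the last $n=\lfloor T/2\rfloor$ rounds. For arm $i$, let $\mathbf X$ have rows $\mathbf 1(a_t=i)X_t^\top$, and let $\mathbf y$ have entries $\mathbf 1(a_t=i)y_t$. Put $K_0=\lceil\sqrt{sT/\log d}\rceil$. Choose $V\in\mathbb R^{n\times d}$ of least Frobenius norm such that, for all $K_0$-sparse unit vectors $u,u'$,

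$$\|Vu\|^2\le Cn,\qquad \big|u^\top(V^\top\mathbf X/n-I)u'\big|\le C\sqrt{K_0\log d/n}. \tag{2}$$

Take $V=0$ if this is infeasible. Store only $\hat\beta_i$ and $\tilde\beta_i=\hat\beta_i+V^\top(\mathbf y-\mathbf X\hat\beta_i)/n$. Given $x$, let $x'=\mathcal H_{K_0}(x)$ and estimate $\langle x,\beta_i\rangle$ by $\langle x',\tilde\beta_i\rangle+\langle x-x',\hat\beta_i\rangle$.

**Theorem 3.** *This summary has $O(d\log d)$ bits. For each unit $x$, with probability at least $0.9$,*

$$|\hat\theta-\theta(x)|\lesssim\frac1{\sqrt T}+\Big(\frac{s\log d}T\Big)^{3/4}.$$

Neither theorem requires sparsity of $\Lambda_i^{-1}$. The summary in Theorem 3 is computed offline, and we do not claim that (2) can be solved in polynomial time.

## 4 Lower Bound and the Cube-Root Threshold

### 4.1 Optimality of the Tradeoff

Up to logarithmic factors, no summary improves on the better of these two procedures.

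**Theorem 4.** *If $d\ge T^7$ and $m\ge1$, then*

$$\mathcal E(dm)\gtrsim\frac1{\sqrt T}+\frac1{\log^2T}\left[\frac sT+\min\Big\{\Big(\frac sT\Big)^{3/4},\frac s{\sqrt{mT}}\Big\}\right].$$

Theorems 2–4 give the rate in the abstract for all $m\ge C\log d$.

**Corollary 1.** *Fix $a\in(0,1/2)$ and $\gamma\ge7$, and let $s=\lceil T^a\rceil$ and $d=\lceil T^\gamma\rceil$. Let $B^*$ be the least $B$ with $\mathcal E(B)\le C_*/\sqrt T$, where $C_*$ is a sufficiently large constant. With constants also depending on $\gamma$ and $C_*$,*

$$d\lesssim B^*\lesssim d\log T\quad(a<1/3),\qquad \frac{ds^2}{\log^4T}\lesssim B^*\lesssim ds^2\log^4T\quad(a>1/3).$$

*Both upper bounds are attained with regret $O(s\log^3T)$. For $a>1/3$, the same bounds characterize the working memory of one-pass procedures.*

**Remark 1.** Theorem 4 does not conflict with Theorem 7 of Duan et al. That theorem concerns coordinates, and additionally assumes that $\Lambda_i^{-1}$ has very sparse rows, which our class does not require. Its condition $s=o(T^{1/3}/\log d)$ has the same exponent as our threshold but a different cause. Theorem 2 gives $\sqrt T$-consistency almost up to $s=\sqrt T$ when enough is stored. We have not optimized the exponent in $d\ge T^7$.

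### 4.2 The Hard Instances

It suffices to construct instances for $s\ge T^{1/3}$. Set

$$L=\log T,\quad K=\min\{T,\max(m,\sqrt{sT})\},\quad k=\lfloor s/4\rfloor,\quad \tau=\frac1{L\sqrt T},\quad\alpha=\frac1{KL},\quad\delta=\alpha k\tau .$$

We will repeatedly use

$$s\le K\le T,\qquad sT\le K^2,\qquad T^2\le K^3. \tag{3}$$

Let $N=\lfloor d/(2k)\rfloor\ge T^6$, $p=d-1-kN\ge d/3$, and $\pi=K/p$. The first covariate, $X^0$, is uniform on $[-1,1]$ and independent of the others. The remaining columns of the design matrix lie in $\{\pm1\}^T$. They are $U_1,\dots,U_p$ and $k$ lists $(Z_{r,1},\dots,Z_{r,N})$, for $r\le k$.

Let $P_0$ be uniform on $\{\pm1\}^T$. For $v\in\mathbb R^T$, let $P_v$ be the product law with density

$$\ell_v(u)=\frac{dP_v}{dP_0}(u)=\prod_{t=1}^T\frac{e^{u_tv_t}}{\cosh v_t}.$$

Draw a *target set* $A\subseteq[p]$ by including each index independently with probability $\pi$. For $j\in A$, draw $b_j$ independently from the law $\mu$ in Lemma 1 of the supplement. Draw independent uniform positions $j_1,\dots,j_k\in[N]$. Given these parameters, the *visible experiment* is as follows.

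1. Draw $w\sim N(0,I_T)$.
2. Draw independent *confounders* $z_1,\dots,z_k\sim P_{\tau w}$, and put $v=\alpha\sum_rz_r$.
3. Independently draw $U_j\sim P_{v+b_jw}$ for $j\in A$, and $U_j\sim P_0$ otherwise.
4. Set $Z_{r,j_r}=z_r$, and draw all other list entries independently from $P_0$.

The *hidden experiment* is identical, except that every list entry is drawn from $P_0$. Its confounders are therefore unobserved.

The rows in the visible experiment are i.i.d., and their marginal law defines our context distribution. Put $\sigma^2=(1+k\tau^2+\|b\|^2)^{-1}$. Let $\beta^*$ have coefficient $\sigma^2b_j$ on $U_j$ for $j\in A$, coefficient $\sigma^2(\tau-\alpha\sum_jb_j)$ on each confounder, and zeros elsewhere. Write $\mathbf e_0$ for the coordinate vector of $X^0$. For a sign $\varsigma$, the bandit instance and query are

$$\beta_0=0,\quad\sigma_0=1,\quad\beta_1=\mathbf e_0+\varsigma\beta^*,\quad\sigma_1=\sigma,\quad x=\mathbf 1_A/\sqrt{|A|}. \tag{4}$$

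The prior makes the direct effect of the target variables cancel the effect transmitted through the confounders. With both $A$ and the data, one can find the confounders from their correlation with $\sum_{j\in A}U_j$. The proof shows that a small summary, formed before $A$ is known, does no better than if the confounders had never been recorded.

---

# Supplementary Material

## A Technical Lemmas

We use the notation of Section 4.2, with $d\ge T^7$ and $s\ge T^{1/3}$. All $o(1)$ terms are uniform over the stated choices as $T\to\infty$.

**Lemma 1.** *There is a law $\mu$ on $[-2\tau,2\tau]$ such that $b\sim\mu$ satisfies $\mathbb P(b\ne0)\le k/K$, $|b+\delta|\le\tau$, and $\mathbb E(b+\delta)^i=0$ for every odd $i\le L/2$.*

Call the parameters *regular* if $1\le|A|\le2K$, $\|b\|_0\le2k$, and $\sum_jb_j\le-k\tau/(2L)$.

**Lemma 2.** *The parameters are regular with probability $1-o(1)$. For regular parameters, both instances (4) satisfy Assumptions 1–3. Moreover, replacing $w$ by $(\langle\beta^*,X_t\rangle+\sigma\xi_t)_{t\le T}$ changes the law of $(U,Z,w)$ in the visible experiment by $o(1)$ in total variation.*

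Call $w$ *typical* if $\|w\|^2\le2T$ and $\|w\|_{\max}\le L$. In the next two lemmas we condition on $w$ and average over the parameters.

**Lemma 3.** *For typical $w$, the laws of $(U,Z,A)$ in the hidden experiment given $w$ and given $-w$ are within $o(1)$ in total variation.*

**Lemma 4.** *Fix a typical $w$. If $W=W(U,Z)$ takes at most $2^{dm}$ values, the laws of $(W,A)$ in the visible and hidden experiments are within $o(1)$ in total variation.*

## B Proofs of Main Results

### B.1 Proof of Theorem 1

*Step 1: conditioning of the design.* Within an epoch, let $h_i=\beta_i-\hat\beta_i$, and let $\Gamma_i$ be the arm's population Gram matrix given the earlier epochs. Always $\Gamma_i\preceq\kappa^2I$. During exploration, $\Gamma_i=\Sigma/2\succeq\lambda_0I$.

A greedy mistake requires $|\theta(X)|\le|\langle h_1-h_0,X\rangle|$. If both errors have norm at most $c_0$, this has probability at most $C_0\sqrt{c_0}+4\kappa^2c_0$. For a small constant $c_0$, Cauchy–Schwarz and Assumption 1 give $\|\Gamma_i-\Lambda_i\|\le\lambda_0/2$. In either case, $\|I-\eta\Gamma_i\|\le\varrho$.

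*Step 2: the error recursion.* While $\|h_i\|\le2\kappa$, the coordinates of the summands in $g_i$ are uniformly sub-Gaussian. With probability at least $1-d^{-2}$, therefore, $\|g_i-\Gamma_ih_i\|_{\max}\lesssim\sqrt{\log d/n_e}$ in all such epochs.

Shen and Li (2018, Theorem 1) implies $\|\mathcal H_{s'}(u)-\beta\|\le(1+\sqrt{s/s'})\|u-\beta\|$ whenever $\|\beta\|_0\le s\le s'$. Apply this to $\hat\beta_i+\eta g_i$, restricted to the union of the supports of $\beta_i$ and the new iterate. For large $s'/s$, the larger error norm $E_e$ after epoch $e$ satisfies

$$E_e\le\varrho_1E_{e-1}+C\sqrt{s\log d/n_e},\qquad\text{so}\qquad E_e\le\kappa\varrho_1^e+CC_1^{-1/2}\varrho_1^{e/2}.$$

Choose $C_1$ and then $e_0$ so that this is always at most $2\kappa$, and at most $c_0$ for $e\ge e_0$. This closes the induction. Since the epochs grow geometrically, the squared errors at round $t$ are $O(s\log d/t)$. The errors are $2s'$-sparse, which gives (1).

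*Step 3: regret.* Exploration and the failure event cost $O(s\log d)$. In a greedy round, $|\langle h_1-h_0,X_t\rangle|\le r_t:=C\sqrt{s\log d\log T/t}$ except with probability $T^{-2}$. The expected loss is thus at most $C_0r_t^2+C/T$. Sum over $t$. ∎

### B.2 Proof of Theorem 2

Condition on a first half satisfying (1), and drop the arm index. Batch $j$ is independent of $r_{j-1}$. Sub-Gaussian concentration shows that, with probability at least $1-d^{-2}$,

$$\|\eta(\hat\Gamma^{(j)}-\Gamma)r_{j-1}\|_{\max}\le\zeta\|r_{j-1}\|\quad\text{for all }j .$$

Each coordinate of $r_j$ is then no larger in magnitude than the corresponding coordinate of $(I-\eta\Gamma)r_{j-1}$, and differs from it by at most $2\zeta\|r_{j-1}\|$. Hence $\|r_j\|\le\varrho^j$ and $\|\hat q\|\lesssim1$. Telescoping gives $\|\Gamma\hat q-x\|_{\max}\le\varrho^J+2\zeta/(1-\varrho)\lesssim\zeta$.

With $h=\beta-\hat\beta$, the estimation error equals

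$$\langle\Gamma\hat q-x,h\rangle+\langle\hat q,g-\Gamma h\rangle .$$

The first term is $O(\zeta\|h\|_1)$. Given $\hat q$, the second has mean zero and variance $O(1/T)$. Apply (1) and Chebyshev's inequality to both arms. ∎

### B.3 Proof of Theorem 3

Condition as before. For $V=\mathbf X\Gamma^{-1}$ and fixed unit $u,u'$, the quantities $u^\top V^\top\mathbf Xu'/n$ and $u^\top V^\top Vu'/n$ are averages of uniformly sub-exponential variables. Their means are $u^\top u'$ and $u^\top\Gamma^{-1}u'$. Since $K_0\log d\le n$, Bernstein's inequality and a $1/4$-net on each pair of supports show that (2) is feasible with probability at least $1-d^{-2}$.

The selected $V$ depends only on the first half and on the contexts, so it is independent of the second-half noise. The estimation error is

$$x'^\top(V^\top\mathbf X/n-I)h+\langle Vx',\mathbf y-\mathbf X\beta\rangle/n-\langle x-x',h\rangle .$$

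The middle term is conditionally centered Gaussian with variance $O(1/T)$. We have $\|h\|_0\le2s'\le K_0$ and $\|x-x'\|_{\max}\le K_0^{-1/2}$. The other two terms therefore total at most

$$C\sqrt{K_0\log d/T}\,\|h\|+K_0^{-1/2}\|h\|_1\lesssim(s\log d/T)^{3/4}.\qquad∎$$

### B.4 Proof of Theorem 4

*Step 1: the parametric term.* Let the covariates be $X^0$ and independent uniform signs. Take unit noise variances, $\beta_0=0$, $\beta_1=\mathbf e_0\pm cT^{-1/2}\mathbf e_1$, and $x=\mathbf e_1$. The two complete data laws have Kullback–Leibler divergence at most $2c^2$. Thus $\mathcal E(B)\gtrsim T^{-1/2}$ for every $B$. This proves the theorem when $s<T^{1/3}$.

*Step 2: reduction to a test.* For $s\ge T^{1/3}$, use (4). For regular parameters,

$$-\varsigma\,\theta(x)\ge\frac{k\tau}{4L\sqrt{2K}}=:\theta^*\gtrsim\frac{s}{L^2\sqrt{KT}}.$$

It suffices to prove $\mathcal E(dm)\ge\theta^*$. If this failed, the test $\phi(W,A)=\mathbf 1(\hat\theta>0)$ would have expectations differing by at least $0.8-o(1)$ under the two signs.

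Give the procedure both potential rewards in every round, and write $y$ for the vector of arm-1 rewards minus $X^0$. The values of $X^0$, the arm-0 rewards, and the procedure's randomness are independent of $(U,Z,y,A)$, with the same law under both signs. We may fix them. Then $W$ is a deterministic function of $(U,Z,y)$.

*Step 3: the test fails.* By Lemma 2, at a cost of $o(1)$ we may use the visible experiment with $y=\varsigma w$. Under both signs, $y$ is standard normal and is typical with probability $1-o(1)$. Condition on a typical $y$. Apply Lemma 4 with $w=y$, then Lemma 3, then Lemma 4 with $w=-y$. The two expectations of $\phi$ differ by $o(1)$, a contradiction. ∎

### B.5 Proof of Corollary 1

For the upper bounds, use Theorem 3 when $a<1/3$, and Theorem 2 with $m=\lceil s^2\log^2d\log T\rceil$ when $a>1/3$. In the latter case $(s/T)^{3/4}/\log^2T\gg T^{-1/2}$, so Theorem 4 forces $m\gtrsim s^2/\log^4T$. The final state of a one-pass procedure is a summary, so the bound also applies to working memory.

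It remains to show $B^*\gtrsim d$. Use the covariates and noise from Step 1 of B.4, with $\beta_1=\mathbf e_0+\varsigma MT^{-1/2}\mathbf e_j$. Here $M=2C_*$, the index $j$ is uniform over the sign covariates, and $x=\mathbf e_j$. Define $y$ and fix the auxiliary randomness as in Step 2 of B.4.

Relative to $M=0$, the likelihood ratio is $\exp(\varsigma MT^{-1/2}\langle X_{\cdot j},y\rangle-M^2/2)$, with second moment $e^{M^2}$. Truncating it at $H$ costs at most $e^{M^2}/H$ in $L^1$. Under the reference law, the two truncated ratios have the same conditional mean given $y$. By Pinsker's inequality, also conditioning on $W$ changes each mean by at most $H\sqrt{I(X_{\cdot j};W\mid y)}$ in $L^1$.

These mutual informations sum to at most $B$. The two laws of $(W,j)$ are therefore within $e^{M^2}/H+H\sqrt{B/(d-1)}$ in total variation. Successful estimation requires a distance of at least $0.8$. Take $H=10e^{M^2}$. ∎

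## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

Put $\epsilon=k/K$, so that $\delta/\tau=\epsilon/L\le1/2$. Let $q$ be an odd polynomial of degree at most $L/2$, and let $\|q\|_\infty$ be its maximum modulus on $[-\tau,\tau]$. Bernstein's polynomial inequality, $|q'(t)|\le\deg(q)\|q\|_\infty/\sqrt{\tau^2-t^2}$, gives $|q(\delta)|\le\epsilon\|q\|_\infty$.

Thus $q\mapsto-(1-\epsilon)q(\delta)/\epsilon$ has norm at most one. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure on $[-\tau,\tau]$ of total variation at most one. Replace the negative part by its positive reflection through zero, and put any remaining mass at zero. This gives a probability measure $\mu'$ with the same integrals of odd polynomials. Let $b+\delta$ equal $\delta$ with probability $1-\epsilon$, and otherwise have law $\mu'$. ∎

### C.2 Proof of Lemma 2

*Step 1: regularity.* The variables $|A|$ and $\|b\|_0$ are binomial, with means $K$ and at most $k$. The sum $\sum_jb_j$ has mean $-K\delta=-k\tau/L$ and variance at most $4k\tau^2$. Chebyshev's inequality proves the first claim, since $L^2/k\to0$.

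*Step 2: the assumptions.* Consider one row, so that $w$ and $v$ are scalars. Since $k\tau^2\le1$, we have $\|v\|_{\psi_2}\lesssim\alpha\sqrt k$.

In a unit-norm linear combination of $(U,Z)$, center each $Z$ coordinate given $w$ and each $U$ coordinate given $(w,Z)$. The centered part is a martingale sum with bounded sub-Gaussian norm and variance $1-o(1)$. The remainder has magnitude at most

$$\sqrt{|A|}\,|v|+(\|b\|+\tau\sqrt k)|w|,$$

whose sub-Gaussian norm is $O(1/L)$. Hence $X$ is uniformly sub-Gaussian, and $\Sigma=\operatorname{diag}(1/3,\Sigma')$ with $\|\Sigma'-I\|=o(1)$.

Also $\|\beta_1\|_0\le1+3k\le s$ and $\|\beta^*\|=o(1)$. The independent uniform covariate gives $\mathbb P(|\theta(X)|\le t)\le t$. Finally, $X$ and $-X$ have the same law, so $\Lambda_0=\Lambda_1=\Sigma/2\succeq I/6$.

*Step 3: Gaussian approximation.* The logarithmic derivative of the conditional density of $w$ given $X$ is

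$$-w+\tau\sum_rz_r+\sum_jb_jU_j-k\tau\tanh(\tau w)-\sum_jb_j\tanh(v+b_jw).$$

Replacing $\tanh$ by the identity gives exactly $-(w-\langle\beta^*,X\rangle)/\sigma^2$. Since $|\tanh t-t|\le|t|^3$, this replacement changes the derivative by at most $Ck\tau(|v|^3+\tau^3|w|^3)$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(Q\|G)\le\frac{\sigma^2}2\int|(\log dQ/dG)'|^2dQ$ when $G$ is normal with variance $\sigma^2$. Apply it conditionally on $X$ and sum over the rows. The total divergence is at most

$$CTk^2\tau^2(\alpha^6k^3+\tau^6)\le C(k^5/K^6+k^2/T^3)=o(1).$$

Pinsker's inequality completes the proof. ∎

### C.3 Proof of Lemma 3

The lists are independent noise, so we omit them. Condition on $A$, and assume $|A|\le2K$, which fails with probability $o(1)$.

*Step 1: replacing tilts by shifts.* Condition also on $b$. One entry at a time, replace $z_{r,t}$ by $z'_{r,t}+\epsilon_t$, where $z'_{r,t}$ is a uniform sign and $\epsilon_t=\tau w_t$.

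Fix the other entries and an event concerning $U$. Let $F(u)$ be its probability when this entry equals $u\in\mathbb R$. The law of $U$ is an exponential family with parameter $\alpha u$ and sufficient statistic $\sum_{j\in A}U_{j,t}$, a sum of independent signs. Differentiation gives $|F^{(i)}|\le C\rho^i$ for $i\le3$, where $\rho=\alpha\sqrt{2K}$.

The replacement changes the probability by

$$\frac{\tanh\epsilon_t}2\{F(1)-F(-1)\}-\frac{\epsilon_t}2\{F'(1)+F'(-1)\}+O(\epsilon_t^2\rho^2),$$

up to sign. By the trapezoid rule, the expressions in braces differ by $O(\rho^3)$. The change is therefore $O(|\epsilon_t|^3\rho+\epsilon_t^2\rho^2+|\epsilon_t|\rho^3)$.

Typicality gives $\|\epsilon\|\le1$ and $\|\epsilon\|_{\max}\le T^{-1/2}$. By (3), all replacements together cost

$$Ck(\rho T^{-1/2}+\rho^2+\rho^3T^{1/2})=O(1/L).$$

*Step 2: matching moments.* Now $U_j\sim P_{v'+(b_j+\delta)w}$ for $j\in A$, where $v'=\alpha\sum_rz'_r$ does not depend on $w$. Fix $v'$ and an event $E\subseteq\{\pm1\}^T$, and let $F(u)=P_{v'+uw}(E)$.

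This function extends analytically to the complex disc $|u|\|w\|\le1$. On that disc, the inequality $|\cosh(x+\mathrm iy)|\ge\cosh x\,|\cos y|$ gives

$$|F(u)|\le\prod_t\frac1{\cos(w_t\operatorname{Im}u)}\le e .$$

Its $i$th Taylor coefficient thus has magnitude at most $e\|w\|^i$. By Lemma 1,

$$\big|\mathbb E_{b\sim\mu}[F(b+\delta)-F(-b-\delta)]\big|\le2e\sum_{i>L/2}(\sqrt2/L)^i=o(1/T).$$

After averaging over $b$, the columns are independent given $v'$. Sum this total variation bound over the at most $2T$ columns in $A$. ∎

### C.4 Proof of Lemma 4

Write $P=P_{\tau w}$, and fix a test $\phi(W,A)\in[0,1]$. We show that its visible expectation is at least its hidden expectation minus $o(1)$. Applying this also to $1-\phi$ proves the lemma.

*Step 1: drawing the data before the target set.* Fix a smooth $\psi:\mathbb R\to[1/4,4]$, with bounded first and second derivatives, such that $\psi(t)=e^t$ on $[-1,1]$. Define

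$$\tilde\ell(u,v)=\int\psi\big(\log\ell_{v+bw}(u)\big)\,\mu(db).$$

Let $\omega_{rj}=\ell_{\tau w}(Z_{r,j})$ and $\bar\omega_r=N^{-1}\sum_j\omega_{rj}$. Let $\hat P_r$ put mass $\omega_{rj}/(N\bar\omega_r)$ on $Z_{r,j}$.

Consider the following modified experiments. Draw every column of $(U,Z)$ independently from $P_0$. Then draw the $z_r$ independently, from $\hat P_r$ in the visible case and from $P$ in the hidden case. Put $v=\alpha\sum_rz_r$. Finally, draw the indicators $A_j=\mathbf 1(j\in A)$ independently, with means $\pi\tilde\ell(U_j,v)$. We claim that each modification costs $o(1)$ in total variation.

In the original experiments, $\mathbb E\|v\|^2\le\alpha^2(kT+k^2)\lesssim L^{-2}$. So $\|v\|\le L^{-3/4}$ with probability $1-o(1)$. On this event, $v'=v+bw$ has norm at most $2L^{-3/4}$. Under either $P_0$ or $P_{v'}$, the mean of $\log\ell_{v'}$ has magnitude at most $\|v'\|^2$. Hoeffding's inequality therefore gives

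$$\int|\ell_{v'}-\psi(\log\ell_{v'})|\,dP_0\le(P_{v'}+4P_0)(|\log\ell_{v'}|>1)\le Ce^{-cL^{3/2}}.$$

Given $v$, the pairs $(U_j,A_j)$ are independent. Their original densities at $A_j=1$ and $A_j=0$ are $\pi\int\ell_{v+bw}\,d\mu$ and $1-\pi$. Their modified densities are $\pi\tilde\ell$ and $1-\pi\tilde\ell$. The squared Hellinger distances sum to at most

$$Cp\big(\pi e^{-cL^{3/2}}+\pi^2\big)=o(1).$$

For the lists, compare the laws of list $r$ together with the position $j_r$. Relative to the uniform law, their densities are $\omega_{rj_r}$ and $\omega_{rj_r}/\bar\omega_r$. Since $\mathbb E\omega_{rj}^2\le e^{\|\tau w\|^2}\le2$, their distance is at most $\mathbb E|\bar\omega_r-1|\le N^{-1/2}$. Summing over $r$ proves the claim. From now on we use the modified experiments.

*Step 2: reducing to independent indicators.* We enlarge the summary, starting from $W'=W$. Suppose some finite random variable $Y$, possibly on an extension of the probability space, has entropy at most $5T\log d$ and satisfies

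$$\frac1p\sum_jI(U_j;Y\mid W')>T^{-3}. \tag{5}$$

Then append $Y$ to $W'$, and repeat. Since $I(U_j;W')\le T$, this stops after at most $T^4$ steps. The final $W'$ has entropy at most $dm+5T^5\log d\le2dm$, and no such $Y$ satisfies (5). The same $W'$ serves both experiments, because they have the same data law. Generate the confounders and $A$ independently of $W'$, conditionally on $(U,Z)$.

Let $\Pi_j$ be the conditional law of $U_j$ given $W'$. Independence of the columns gives

$$\mathbb E\,\frac1p\sum_j\mathrm{KL}(\Pi_j\|P_0)\le\min(6m,T)\le6K .$$

Call $W'$ *good* if this average divergence is at most $LK$. This holds with probability at least $1-6/L$. Define

$$R_j(v)=\int\tilde\ell(u,v)\,\Pi_j(du)\in[1/4,4],\qquad Q_v=\bigotimes_{j\le p}\operatorname{Bernoulli}(\pi R_j(v)).$$

In either experiment, $Y=(v,A)$ has entropy at most $T\log(k+1)+4K\log(ep/(4K))\le5T\log d$. Moreover,

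$$\mathbb P(A_j=1\mid W',v,A_{<j})=\pi\,\mathbb E[\tilde\ell(U_j,v)\mid W',v,A_{<j}].$$

Couple the indicators sequentially and apply Pinsker's inequality. The expected distance between the law of $A$ given $(W',v)$ and $Q_v$ is at most

$$4\pi\sum_j\sqrt{I(U_j;Y\mid W')}\le4KT^{-3/2}=o(1).$$

Let $G(v)=\mathbb E_{A\sim Q_v}\phi(W,A)$ when $W'$ is good, and let $G=0$ otherwise. In both experiments,

$$\mathbb E\phi(W,A)=\mathbb EG(v)+o(1). \tag{6}$$

*Step 3: bounding the effect of one confounder.* Fix a good $W'$ and a vector $v$ with $\|v\|_{\max}\le\alpha k$. By (3), $\|v\|^2\le K$ and $\alpha^2T\le1$.

For a unit vector $a$, we have $\int e^{\langle a,u\rangle^2/4}dP_0\le\sqrt2$. The variational formula for relative entropy gives $\int\langle a,u\rangle^2d\Pi_j\le4\mathrm{KL}(\Pi_j\|P_0)+2$. Since $\nabla_v\log\ell_v(u)=u-\tanh v$ and $\psi'$ is bounded, it follows that

$$\|\nabla R_j(v)\|^2\lesssim\mathrm{KL}(\Pi_j\|P_0)+K. \tag{7}$$

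For $z\in\{\pm1\}^T$, shifting $v'$ by $\alpha z$ changes $\log\ell_{v'}(u)$ by $\alpha\langle u-\tanh v',z\rangle+O(\alpha^2T)$. Expanding $\psi$ yields

$$|R_j(v+\alpha z)-R_j(v)-\alpha\langle\nabla R_j(v),z\rangle|\lesssim\alpha^2T+\alpha^2\iint\langle u-\tanh(v+bw),z\rangle^2\,d\Pi_j\,d\mu. \tag{8}$$

Under $P$, the coordinates of $z$ are independent signs and $\|\mathbb Ez\|\le1$. Thus $\|\langle a,z\rangle\|_{L^q(P)}\lesssim\sqrt q\,\|a\|$ for every $a$ and $q\ge2$. Set

$$\chi(z)=\pi\sum_j\big(R_j(v+\alpha z)-R_j(v)\big)^2 .$$

Take $q=4L$. By (7), (8), Minkowski's inequality, and (3),

$$\|\chi\|_{L^{q/2}(P)}\lesssim K\big(q\alpha^2LK+q^2\alpha^4T^2\big)\lesssim1 .$$

Consequently, $P(\chi>C)\le T^{-2}$ for a suitable constant $C$.

Let $\mathsf L_A(z)=Q_{v+\alpha z}(A)/Q_v(A)$. Under $A\sim Q_v$, this is a product of independent factors in $[0,16]$, each with mean one. Their variances sum to at most $8\chi(z)$. By Taylor's theorem, each factor has 21st moment at most one plus a constant times its variance. Hence $\mathbb E_{Q_v}\mathsf L_A(z)^{21}\le e^{C\chi(z)}$. With $H=T^{1/10}$, and using $\mathbb E_{Q_v}\mathsf L_A(z)=1$ on the exceptional set, we obtain

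$$\int\mathbb E_{Q_v}(\mathsf L_A(z)-H)_+\,P(dz)\lesssim T^{-2}.$$

Also $Q_{v+\alpha z}(|A|>8K)\le e^{-cK}$ by Chernoff's inequality. Define

$$\tilde G(z)=\mathbb E_{A\sim Q_v}\big[\phi(W,A)\mathbf 1(|A|\le8K)\min\{\mathsf L_A(z),H\}\big].$$

We have shown that

$$\tilde G(z)\le G(v+\alpha z)\ \text{ for all }z,\qquad\int\big(G(v+\alpha z)-\tilde G(z)\big)P(dz)\lesssim T^{-2}. \tag{9}$$

*Step 4: comparing a list with its population.* The function $\tilde G$ may depend on all the lists, so we need a uniform bound.

For fixed $v$, let $\mathcal R$ be the convex hull of the constants $0,1$ and the $2^T$ functions $z\mapsto\tilde\ell(u,v+\alpha z)$. This class does not depend on the data, and contains every $z\mapsto R_j(v+\alpha z)$. For $|A|\le8K$, the function $\log\mathsf L_A$ belongs to

$$\mathcal F_v=\Big\{t+\sum_{i\le8K}\log\max(f_i,1/4)+\sum_{i\le p}\log(1-\pi f'_i):\ |t|\le CK,\ f_i,f_i'\in\mathcal R\Big\}.$$

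The constant functions fill the unused summands.

For independent uniform signs $\epsilon_j$, define the weighted Rademacher complexity

$$\mathfrak R(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\frac1N\sum_j\epsilon_j\omega_{rj}f(Z_{r,j}).$$

We use four standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26), applied conditionally on the list:

- The complexity is unchanged by taking a convex hull.
- It is additive over sums of classes.
- Composition with a $\lambda$-Lipschitz function multiplies it by at most $\lambda$.
- For $M$ functions bounded by $4$, it is at most $4(2\log M\sum_j\omega_{rj}^2)^{1/2}/N$.

Thus $\mathfrak R(\mathcal R)\lesssim\sqrt{T/N}$. The two logarithmic maps in $\mathcal F_v$ have Lipschitz constants $4$ and at most $2\pi$ on $[0,4]$. Since $p\pi=K$, we get $\mathfrak R(\mathcal F_v)\lesssim K\sqrt{T/N}$.

For $0\le f\le H$, the average $N^{-1}\sum_j\omega_{rj}f(Z_{r,j})$ has expectation $\int f\,dP$. It differs from $\int f\,d\hat P_r$ by at most $H|\bar\omega_r-1|$. The map $t\mapsto\min(e^t,H)$ is $H$-Lipschitz, so symmetrization gives

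$$\mathbb E\sup_{F\in\mathcal F_v}\int\min(e^F,H)\,d(P-\hat P_r)\lesssim HK\sqrt{T/N}. \tag{10}$$

The supremum is nonnegative because $0\in\mathcal F_v$.

*Step 5: replacing the confounders one at a time.* Pass from the hidden experiment to the visible one by changing the law of $z_r$ from $P$ to $\hat P_r$, successively for $r=1,\dots,k$.

At step $r$, let $v=\alpha\sum_{i\ne r}z_i$. This vector is independent of list $r$, so (10) applies conditionally on $v$. The function $\tilde G$ is a mixture, with total weight at most one, of the functions in (10). For good $W'$, (9) therefore gives

$$\int G(v+\alpha z)\,d(\hat P_r-P)\ge-CT^{-2}-\sup_{F\in\mathcal F_v}\int\min(e^F,H)\,d(P-\hat P_r).$$

For other $W'$, the left side is zero and the inequality still holds. Taking expectations and summing over $r$, the total decrease in $\mathbb EG$ is at most

$$Ck\big(T^{-2}+HK\sqrt{T/N}\big)\lesssim T^{-1}+T^{-2/5}=o(1),$$

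because $k,K\le T$ and $N\ge T^6$. Together with (6) and Step 1, this proves the lemma. ∎
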